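# On the optimal sampling rate for prescribed performance with a Lipschitz-varying gain matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling rate needed for zero-order hold output tracking is determined for systems with $m\ge2$ inputs and outputs, any relative degree, a bounded disturbance, and an unknown gain matrix. The gain is positive definite, not necessarily symmetric, and Lipschitz in time. For a start on the reference and a constant error tolerance, the optimal number of samples per characteristic time has order
$$\min\{\kappa^2,\lambda^{2/3}\}+\min\Big\{\kappa,\ m+\frac{m\ln\kappa}{\ln(m+\ln\kappa)}+\sqrt{m\lambda}\Big\}.$$
Here $\kappa$ is the ratio of the gain bounds, $\lambda$ is the normalised Lipschitz constant, and the implied constants depend only on the relative degree. The lower bound covers all deterministic controllers with uniform sampling, even if they measure derivatives. It is attained by a controller that uses output samples alone.

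## 1. Introduction

We ask how often a digital controller must act in the following tracking task. A continuous-time plant with $m$ inputs, $m$ outputs and relative degree $r$ is known only through bounds on its drift and its gain matrix. Its output $y$ has to follow a reference $y_{\rm ref}$ under three requirements:

(i) the error stays below a prescribed tolerance at all times, also between samples;

(ii) no derivative of $y$ is measured;

(iii) the output is read, and the input is updated, only at the times $k\tau$.

Requirement (i) is the subject of funnel control (Ilchmann et al., 2002) and prescribed performance control (Bechlioulis and Rovithakis, 2008). Requirement (ii) can be added by means of a pre-compensator (Berger and Reis, 2018) or, for Euler–Lagrange systems, an artificial delay (Paul and Jagtap, 2026). For stabilisation by finite differences, see Karafyllis (2008) and Selivanov and Fridman (2018).

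Requirements (i) and (iii) were combined in the zero-order hold (ZoH) controller of Lanza et al. (2024). See also Dennstädt (2026), and Schaa and Berger (2026) for an event-triggered design. The closest work is Lanza (2024), which meets all three requirements for $r=2$ and positive definite gains. Its sufficient sampling rate does not depend on $m$, but it grows at least like $\kappa^2$, where $\kappa=g_{\max}/g_{\min}$ is the ratio of the gain bounds.

Less is known about necessary rates. The accuracy order $\tau^r$ is classical in sliding mode control (Levant, 2003), and Zapf et al. (2026) bound the error of all causal controllers for a perturbed second-order plant. For a fixed matrix, the number of products needed to solve a linear system is well understood (Nemirovsky and Yudin, 1983; Dereziński et al., 2026). It is of order $\kappa$ for strongly monotone saddle point problems (Zhang et al., 2022). We know of no published necessary sampling rate in terms of the dimension, the gain ratio and the speed of the gain.

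The present paper gives this rate for $m\ge2$ and a start on the reference. Let $\psi$ be a constant tolerance, $F$ the disturbance bound, and $g_{\min}L$ a Lipschitz constant of the gain. Put $T=(\psi/F)^{1/r}$ and $\lambda=LT$. Up to factors depending only on $r$, the least rate at which a deterministic controller can succeed is $\mathcal N/T$, where
$$\mathcal N=\min\{\kappa^2,\lambda^{2/3}\}+\min\{\kappa,M+\sqrt{m\lambda}\},\qquad M=m+\frac{m\ln\kappa}{\ln(m+\ln\kappa)}.\tag{1}$$
Thus, in a bound that is independent of $m$, the factor $\kappa^2$ can be lowered to $\kappa$ exactly when $\lambda\lesssim\kappa^{3/2}$, and it can never be lowered further. In moderate dimension it pays to identify the gain, and keeping the estimate up to date costs $\sqrt{m\lambda}$.

The main step is the lower bound behind $\min\{\kappa,\sqrt{m\lambda}\}$. A fixed hard matrix, as in the resisting oracle of Nemirovsky and Yudin, is fully revealed by $m$ products. We construct a gain that keeps renewing itself within its Lipschitz bound, and so resists for much longer. Slow changes have been used to obstruct acceleration in network optimisation by Metelev et al. (2023).

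Section 2 states the problem, and Section 3 constructs the controller. Section 4 contains the main result, Section 5 gives two examples, and Section 6 concludes. The theorem is proved in the appendices.

**Notation.** $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ the supremum over $t\ge0$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $r$. A matrix $A$ is *monotone* if $\langle v,Av\rangle\ge0$ for all $v$. The standard basis of $\mathbb R^m$ is $\iota_1,\dots,\iota_m$.

## 2. Problem statement

### 2.1 System class

The plants of Lanza (2024), written for relative degree $r$, are
$$y^{(r)}=f(d,\mathbf y,\eta)+g(d,\mathbf y,\eta)u,\qquad \dot\eta=h(\eta,\mathbf y),\tag{2}$$
with $\mathbf y=(y,\dots,y^{(r-1)})$ and a bounded disturbance $d$. Along a solution that starts on the reference, the error $e=y-y_{\rm ref}$ satisfies
$$e^{(r)}(t)=w(t)+G(t)u(t),\qquad e(0)=\dots=e^{(r-1)}(0)=0,\tag{3}$$
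where $w=f-y_{\rm ref}^{(r)}$ and $G=g$. We work with (3) and return to (2) in Remark 4.3.

**Assumption 1.** The function $w$ is measurable. For known $F>0$, $0<g_{\min}\le g_{\max}$ and $L\ge0$, and for all $t,t'\ge0$ and $v\in\mathbb R^m$,
$$\begin{gathered}\|w(t)\|\le F,\qquad \langle v,G(t)v\rangle\ge g_{\min}\|v\|^2,\qquad \|G(t)\|\le g_{\max},\\ \|G(t)-G(t')\|\le g_{\min}L|t-t'|.\end{gathered}\tag{4}$$

Such pairs $(w,G)$ are called *admissible*. Each one arises from a plant (2) without internal dynamics, by taking $d=(w,G)$ and $y_{\rm ref}=0$. Lower bounds for (3) therefore apply to the class (2).

### 2.2 Control objective

Let $t_k=k\tau$. A *ZoH controller* applies on $[t_k,t_{k+1})$ a constant input $u_k$, which is an arbitrary deterministic function of $e|_{[0,t_k]}$. It may depend on $k$ and on all known constants. It is *derivative-free* if it uses only $e(t_0),\dots,e(t_k)$.

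Given $\varphi\in W^{1,\infty}$ with $\inf\varphi>0$, the objective is
$$\varphi(t)\|e(t)\|<1\quad\text{for all }t\ge0\text{ and all admissible pairs.}\tag{5}$$
The attainable accuracy will be expressed through
$$\omega=L\tau,\qquad \bar\omega=\min\{\omega,\kappa\},\qquad N=\bar\omega^2+\min\{\kappa,M+m\omega\}.\tag{6}$$

## 3. Controller design

In this section and in the appendices we measure time in units of $\tau$, the error in units of $F\tau^r$, and the input in units of $F/g_{\min}$. Then $\tau=F=g_{\min}=1$. The gain is $\omega$-Lipschitz and takes values in the convex set
$$\mathcal G=\{\Gamma:\ \Gamma-I\text{ is monotone},\ \|\Gamma\|\le\kappa\}.$$

### 3.1 Preliminary calculations

We first reduce (3) to a first-order recursion. The input is active during one sampling interval out of $r$:
$$u=v_k\ \text{ on }[rk,rk+1),\qquad u=0\ \text{ on }[rk+1,rk+r).\tag{7}$$
For $k\ge1$, let $\pi_k$ be the polynomial of degree less than $r$ that interpolates $e$ at $rk-r+1,\dots,rk$. For $a\in(0,1]$ define
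$$\sigma=\big(\tfrac{d}{dt}+a\big)^{r-1}e,\qquad x_k=\big(\tfrac{d}{dt}+a\big)^{r-1}\pi_k\,(rk),\qquad x_0=0.\tag{8}$$
The vector $x_k$ is computed from output samples. The averages $\Gamma_k=\int_{rk}^{rk+1}G(t)\,dt$ lie in $\mathcal G$. With $\Omega=1+2r\bar\omega$, they satisfy $\|\Gamma_{k+1}-\Gamma_k\|\le\Omega$, and $\|G(t)-\Gamma_k\|\le\Omega$ on $[rk,rk+1]$.

**Lemma 3.1.** *There is $D\ge1$, depending only on $r$, such that the following holds whenever $\|\sigma\|\le3^{-r}/a$ on $[0,t^*]$. On this interval, $\|e^{(j)}\|\le a^{j-r}$ for $0\le j<r$, and*
$$\Big\|\sigma(t)-x_k-\int_{rk}^tGu\Big\|\le D\qquad\text{for }rk\le t\le\min\{t^*,rk+r\}.$$
*If $rk+r\le t^*$, then*
$$x_{k+1}=x_k+\Gamma_kv_k+\varepsilon_k,\qquad\|\varepsilon_k\|\le D.\tag{9}$$

The next lemma controls (9), given an approximate inverse of $sI+\Gamma_k$.

**Lemma 3.2.** *Let $D>0$, $\Omega\ge1$ and $s\ge64\Omega^2$ be arbitrary. Let (9) hold for all $k\ge0$, with any $x_0$, with $\Gamma_k\in\mathcal G$, and with $\|\Gamma_{k+1}-\Gamma_k\|\le\Omega$. Suppose that*
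$$\|(sI+\Gamma_k)R_k-I\|\le\tfrac16\quad\text{for all }k.\tag{10}$$
*Then the law*
$$v_0=0,\qquad v_k=v_{k-1}-R_k(sv_{k-1}+2x_k-x_{k-1})\tag{11}$$
*gives $\|x_k\|+s\|v_k\|\le C(\|x_0\|+sD)$ for all $k$, with an absolute constant $C$.*

Both lemmas are proved in Appendix A. For $R_k=I/s$, the law (11) is the extrapolation method of Popov (1980). We analyse it as an inexact proximal step, in the spirit of Solodov and Svaiter (1999). Jiang et al. (2023) combine such steps with a learned matrix in optimisation.

### 3.2 Design parameters

Set
$$\begin{gathered}s_{\rm lin}=64\Omega^2+6\kappa,\qquad s_{\rm id}=625(\Omega^2+m\Omega+M),\\ s=\min\{s_{\rm lin},s_{\rm id}\},\qquad a=\frac1{K_rs}.\end{gathered}\tag{12}$$
The constant $K_r\ge1$ depends only on $r$ and is fixed in Appendix A. Comparison with (6) shows that $s\lesssim N$.

### 3.3 Derivative-free feedback laws

*Linear law.* If $s=s_{\rm lin}$, use (11) with $R_k=I/s$, that is, $v_k=-(2x_k-x_{k-1})/s$.

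*Identifying law.* Otherwise, group the steps $k$ into *cycles* of three steps, and the cycles into *sweeps* of $m$ cycles. Sweep $j$ has a level $s_j$ and a matrix $R^{(j)}$, starting from
$$s_0=\max\{s,6\kappa\},\qquad R^{(0)}=I/s_0.$$
The $i$-th cycle of sweep $j$ applies three inputs in this order: a feedback input, the probe $p=(Ds/\Omega)R^{(j)}\iota_i$, and $-p$.

The increment of $x$ in the step with input $p$, multiplied by $\Omega/(Ds)$, is stored as column $i$ of a matrix $Y_j$. At the end of the sweep put
$$s_{j+1}=\max\{s,s^{-1/4}s_j\},\qquad R^{(j+1)}=R^{(j)}\big(s_{j+1}R^{(j)}+Y_j\big)^{-1}.\tag{13}$$
The feedback input is zero while $s_j>s$. From the first sweep with $s_j=s$ onwards, it is given by (11), applied to the values of $x$ at the beginnings of the cycles and with the current matrix $R^{(j)}$.

Coordinatewise probing under adversarial disturbances is also used by Chen et al. (2021). Here the factor $R^{(j)}$ keeps the response to each probe within the tolerance.

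## 4. Main result

**Theorem 4.1.** *For each $r\ge1$ there are $c_r,C_r>0$ such that the following holds for system (3), for all $m\ge2$, all $\tau>0$, and all constants in Assumption 1.*

*(a) For every admissible pair, the derivative-free controller of Section 3 achieves*
$$\|e^{(j)}\|_\infty\le C_rF(\tau N)^{r-j}\quad(0\le j<r),\qquad\|u\|_\infty\le C_rF/g_{\min}.$$

*(b) For every ZoH controller there is an admissible pair with $\|e\|_\infty\ge c_rF(\tau N)^r$.*

*(c) Let $N_1$ denote $N$ with $M$ replaced by $1$. For every ZoH controller and every $t^*\ge0$ there is an admissible pair with $\sup_{t\ge t^*}\|e(t)\|\ge c_rF(\tau N_1)^r$.*

Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B. By (c), a funnel that is wide at the start cannot remove the cost of gain variation.

**Corollary 4.2.** *Let $m\ge2$, $\psi>0$, $T=(\psi/F)^{1/r}$ and $\lambda=LT$, and let $\mathcal N$ be given by (1). There is a constant $A$, depending only on $r$, with the following properties.*

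*(a) If $1/\varphi\ge\psi$ and $T/\tau\ge A\mathcal N$, the controller of Section 3 achieves (5).*

*(b) If $1/\varphi\equiv\psi$ and $T/\tau\le\mathcal N/A$, no ZoH controller achieves (5).*

*(c) If only $1/\varphi(t)\to\psi$ as $t\to\infty$, then (b) holds with $M$ replaced by $1$ in $\mathcal N$.*

*Proof.* Put $\nu=T/\tau$ and let $A\ge4$. Then
$$F(\tau N)^r=\psi(N/\nu)^r,\qquad \omega^2=\nu\big(\lambda^{2/3}/\nu\big)^3,\qquad m\omega=\nu\big(\sqrt{m\lambda}/\nu\big)^2.$$
If $\nu\ge A\mathcal N$, these identities give $N\le3\nu/A$. If $\nu\le\mathcal N/A$, one of the two minima in (1) is at least $A\nu/2$, and they give $N\ge A\nu/4$. The same is true with $1$ in place of $M$. It remains to choose $A$ with $C_r(3/A)^r<1$ and $c_r(A/4)^r\ge2$. ∎

**Remark 4.3.** Theorem 4.1(a) extends to a nonlinear plant (2) that starts on the reference. Assume that $f$ and $h$ are continuous, that $g$ is locally Lipschitz and pointwise positive definite, and that the internal dynamics are bounded-input bounded-state stable. Let $d\in W^{1,\infty}$ and $y_{\rm ref}\in W^{r,\infty}$.

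While $\|e^{(j)}\|\le1$ for all $j<r$, the arguments of $f,g,h$ stay in a compact set. This yields $F$, $g_{\min}$ and $g_{\max}$. If also $\|u\|\le C_rF/g_{\min}$, these arguments have bounded derivatives, which yields $L$. None of these constants depends on $\tau$.

Now take $\tau$ so small that the error bounds in (a) are less than $1$. By induction over the sampling intervals, the pair $(w,G)$ generated so far extends to an admissible pair. Hence (a) applies, and the region $\|e^{(j)}\|\le1$ is never left.

## 5. Examples

**Example 1.** Let $r=2$, and let the gain and the tolerance be constant. In the notation of Lanza (2024), the conditions there include $\tau\le\kappa_0/\kappa_1^2$, and they imply $\kappa_0\ge F/\psi$ and $\kappa_1\ge2\kappa\kappa_0$. They therefore require
$$1/\tau\ge4\kappa^2F/\psi.$$
In the original units, the linear law of Section 3.3 reads
$$E_k=\frac{e(t_{2k})-e(t_{2k-1})}{\tau}+\frac a\tau e(t_{2k}),\qquad u=-\frac{2E_k-E_{k-1}}{g_{\min}s\tau}\ \text{ on }[t_{2k},t_{2k+1}),$$
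with $u=0$ on the other intervals and $s=64+6\kappa$. The proof in Appendix A applies to this law for every $m$. It shows that a rate of order $\kappa\sqrt{F/\psi}$ suffices. By Corollary 4.2(b), this order is optimal when $m\ge\max\{2,\kappa\}$.

**Example 2.** Let $m=\lceil\kappa^{3/4}\rceil$ and $\lambda=\kappa^b$, with $\kappa$ large. As the gain becomes faster, the optimal rate passes through five regimes.

| Range of $b$ | Order of $\mathcal N$ | Limiting effect |
|---|---|---|
| $b\le3/4$ | $m$ | initial identification |
| $3/4\le b\le5/4$ | $\sqrt{m\lambda}$ | repeated identification |
| $5/4\le b\le3/2$ | $\kappa$ | feedback without a model |
| $3/2\le b\le3$ | $\lambda^{2/3}$ | variation within one sampling interval |
| $b\ge3$ | $\kappa^2$ | such variation of size comparable to $g_{\max}$ |

## 6. Conclusion and outlook

For $m\ge2$, a constant tolerance and a start on the reference, formula (1) gives the optimal order of the uniform sampling rate jointly in the dimension, the gain ratio and the speed of the gain. At fixed relative degree, derivative measurements improve this rate by at most a constant factor.

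The constants have not been optimised, and we make no claim about their growth in $r$. Randomised controllers and non-uniform sampling are not covered. The lower bounds use non-symmetric gains, so symmetric gains, including the case $m=1$, need a separate analysis.

## Appendix A. Proof of Theorem 4.1(a)

We begin with an elementary estimate and the two lemmas. Since $\frac12\le\ln X\le\sqrt X$ for $X\ge2$,
$$(m+\ln\kappa)^{1/2}\le M\le(m+\ln\kappa)^2.\tag{A.1}$$

*Proof of Lemma 3.1.* With zero initial values, the operator $(\frac d{dt}+a)^{-1}$ has supremum-norm gain at most $1/a$, and $\frac d{dt}(\frac d{dt}+a)^{-1}$ has gain at most $2$. Hence, on $[0,t^*]$,
$$\|e^{(j)}\|\le2^j3^{-r}a^{j-r}\le a^{j-r}\qquad(0\le j<r).$$
It follows that, almost everywhere on this interval,
$$\|\dot\sigma-Gu\|\le1+\sum_{j=0}^{r-2}\binom{r-1}{j}a^{r-1-j}\|e^{(j+1)}\|\le2.$$
On $[rk-r+1,rk]$ we have $e^{(r)}=w$. There, $e$ differs from its Taylor polynomial of degree $r-1$ at $rk$ by at most $r^r/r!$. Interpolation reproduces this polynomial, and $a\le1$. Thus $\|x_k-\sigma(rk)\|\le D'$, with $D'$ depending only on $r$. Integrating $\dot\sigma$ gives the remaining assertions with $D=2D'+2r$. ∎

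*Proof of Lemma 3.2.* Put $\delta_k=x_{k+1}-x_k$ and $\rho_k=x_{k+1}+sv_k$. Then (11) reads $v_{k+1}=v_k-R_{k+1}(\rho_k+\delta_k)$, and (9) gives
$$\rho_{k+1}=\big(I-(sI+\Gamma_{k+1})R_{k+1}\big)(\rho_k+\delta_k)+(\Gamma_{k+1}-\Gamma_k)v_k+\varepsilon_{k+1}-\varepsilon_k.$$
By (10),
$$\|\rho_{k+1}\|^2\le\tfrac19\|\rho_k\|^2+\tfrac19\|\delta_k\|^2+4\Omega^2\|v_k\|^2+16D^2.$$
Positive definiteness of $\Gamma_k$ yields
$$\begin{aligned}\|x_{k+1}\|^2-\|x_k\|^2&=2\langle\rho_k,\delta_k\rangle-\|\delta_k\|^2-2s\langle v_k,\Gamma_kv_k+\varepsilon_k\rangle\\&\le2\|\rho_k\|^2-\tfrac12\|\delta_k\|^2-s\|v_k\|^2+sD^2.\end{aligned}$$
Define
$$V_k=\|x_k\|^2+4\|\rho_k\|^2,\qquad \Delta_k=\|\rho_k\|^2+\tfrac1{18}\|\delta_k\|^2+\tfrac s2\|v_k\|^2.$$
Since $s\ge64\Omega^2\ge64$, the two estimates give $V_{k+1}\le V_k-\Delta_k+2sD^2$. The identity $x_k=\rho_k-\delta_k-sv_k$ gives $V_k\le6s\Delta_k$. Therefore
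$$V_{k+1}\le\big(1-\tfrac1{6s}\big)V_k+2sD^2,\qquad\text{so}\qquad V_k\le\max\{V_0,12s^2D^2\}.$$
The claim follows from $\rho_0=x_0+\varepsilon_0$ and $sv_k=\rho_k-x_{k+1}$. ∎

*Proof of Theorem 4.1(a).* In Steps 1 and 2 we assume that (9) holds for all $k$. Step 3 removes this assumption.

**Step 1.** We show that the identifying law is well defined and that
$$\|(s_jI+\Gamma_k)R^{(j)}-I\|\le\tfrac16\quad\text{for every step $k$ of sweep $j$.}\tag{A.2}$$
For $\Gamma\in\mathcal G$ and $0<s'\le s''$, expanding squares gives
$$\begin{gathered}\|(s''I+\Gamma)v\|\ge\max\{s''\|v\|,\|\Gamma v\|\},\\ \|(s'I+\Gamma)v\|\ge\frac{s'}{s''}\|(s''I+\Gamma)v\|.\end{gathered}\tag{A.3}$$
For $j=0$, (A.2) holds because $s_0\ge6\kappa$. Assume it for some $j$, and write $R=R^{(j)}$. By (A.3), throughout sweep $j$,
$$\|R\|\le\frac7{6s_j},\qquad\|\Gamma_kR\|\le\frac76.\tag{A.4}$$
Let $k_1<\dots<k_m$ be the steps at which the columns of $Y_j$ are recorded, and let $k$ belong to sweep $j+1$. Summation by parts gives
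$$\Gamma_kR-\sum_{i=1}^m\Gamma_{k_i}R\,\iota_i\iota_i^\top=\sum_{l=k_1}^{k-1}(\Gamma_{l+1}-\Gamma_l)\,R\sum_{i:\,k_i\le l}\iota_i\iota_i^\top.$$
There are at most $6m$ values of $l$, and each inner sum is an orthogonal projection. The disturbance changes each column of $Y_j$ by at most $\Omega/s$.

Put $\theta=s_{j+1}/s_j=\max\{s/s_j,s^{-1/4}\}$. By (12), $m\Omega\le s/625$ and $\sqrt m\,\Omega=(m\Omega)^{1/2}\Omega^{1/2}\le s^{3/4}/125$. Hence
$$\|\Gamma_kR-Y_j\|\le\frac{7m\Omega}{s_j}+\frac{\sqrt m\,\Omega}s\le\frac\theta{12}.$$
By (A.2) and (A.3), the least singular value of $(s_{j+1}I+\Gamma_{k_m})R$ is at least $5\theta/6$. The last displayed estimate also holds for $k=k_m$, by the same summation. So $Z=s_{j+1}R+Y_j$ is invertible, with $\|Z^{-1}\|\le4/(3\theta)$. For $k$ in sweep $j+1$ we obtain
$$\|(s_{j+1}I+\Gamma_k)R^{(j+1)}-I\|=\|(\Gamma_kR-Y_j)Z^{-1}\|\le\tfrac19.$$
This completes the induction.

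**Step 2.** We show that both laws give
$$\|x_k\|+\|\Gamma_kv_k\|\lesssim s,\qquad\|v_k\|\lesssim1.\tag{A.5}$$
For the linear law, (10) holds because $s\ge6\kappa$. Lemma 3.2 and (9) then give (A.5).

For the identifying law, (A.4) shows that each probe satisfies $\|p\|\le7D/(6\Omega)$ and $\|\Gamma_kp\|\le7Ds/6$. The inputs $p$ and $-p$ together move $x$ by at most $\Omega\|p\|\le7D/6$. Hence the values of $x$ at the beginnings of the cycles obey a recursion of the form (9), driven by the feedback input, with $5D$ and $3\Omega$ in place of $D$ and $\Omega$.

Since $s_0\le\kappa s$, the level $s$ is reached after at most $1+4\ln\kappa/\ln s$ sweeps. By (A.1) and $s\ge M$, this is at most $8M$ cycles. Until then, $\|x\|\le40DM\lesssim s$ at the beginning of each cycle. Afterwards Lemma 3.2 applies, by (A.2) and $s\ge64(3\Omega)^2$. Together with the bounds on the probes, this proves (A.5).

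**Step 3.** Suppose that $\|\sigma\|$ reaches $3^{-r}/a$ for the first time at $t^*\in[rk,rk+r)$. By Lemma 3.1, (9) holds for all indices below $k$. Continue this recursion with $\varepsilon_l=0$ for $l\ge k$. This changes neither $x_k$ nor $v_k$, so both satisfy (A.5). Lemma 3.1 now gives
$$\|\sigma(t^*)\|\le\|x_k\|+\|\Gamma_kv_k\|+\Omega\|v_k\|+D\le C's,$$
where $C'\ge1$ depends on $r$ but not on $a$. Choose $K_r=2\cdot3^rC'$. Then $3^{-r}/a=2C's$, which is a contradiction.

Lemma 3.1 therefore applies for all times. It gives $\|e^{(j)}\|_\infty\le(K_rs)^{r-j}\lesssim N^{r-j}$, and (A.5) bounds the input. ∎

## Appendix B. Proof of Theorem 4.1(b) and (c)

The following lemma provides a gain under which the inputs of a given controller have no effect along a certain direction $z+q$. The basis in its proof is chosen by the resisting oracle technique of Nemirovsky and Yudin (1983). The estimates in (ii) will allow us to pass from one such gain to the next.

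**Lemma B.1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$ and $\ell\ge1$ be integers, $z$ a unit vector, and $H\perp z$ a subspace of dimension $5n$. Consider a deterministic rule that produces at most $n+1$ vectors $v_1,v_2,\dots$, where $v_i$ depends on a matrix $B$ only through $Bv_1,\dots,Bv_{i-1}$. Then there are monotone matrices $A,B$ and a vector $q\in H$ such that*

*(i) $A$ vanishes on $H^\perp$, $\|A\|\le2n\ell$, and the range of $B$ lies in $\mathbb Rz+H$;*

*(ii) $\|q\|^2\le C_0/\ell$ and $\|B-A\|+\|B(z+q)\|+\|B^\top(z+q)\|\le C_0\sqrt\ell$;*

*(iii) $\langle z+q,(I+B)v_i\rangle=0$ for every vector $v_i$ that the rule produces from $B$.*

*Proof.* Let $b_1,\dots,b_{5n}$ be an orthonormal basis of $H$, to be chosen below, and let $b_{5n+1}=0$. Put
$$\mu=n\ell,\qquad\varrho=1+1/\mu,\qquad\chi_i=\min\{i,n,5n+1-i\}/n\quad(0\le i\le5n+1).$$
Define $A$ by $Ab_i=\mu(b_i-b_{i+1})$ and $A=0$ on $H^\perp$. Define further
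$$q=\beta\sum_{i=1}^{5n}\varrho^i\chi_ib_i,\qquad c=\beta\ell\sum_{i=1}^{n-1}\varrho^{i+1}b_i,\qquad B=A+zc^\top-cz^\top.$$
The number $\beta>0$ is fixed by $\langle c,q\rangle=1$ and does not depend on the basis. The shift $b_i\mapsto b_{i+1}$ is a contraction, and $B-A$ is skew-symmetric. Hence $A$ and $B$ are monotone, and (i) holds.

From $1=\langle c,q\rangle\ge\beta^2\ell(n-1)/2$ we get $\beta^2\le4/(n\ell)$. Also $\varrho^{5n+1}\le\exp(6)$ and $\chi_0=\chi_{5n+1}=0$. Consecutive numbers $\beta\varrho^i\chi_i$ differ by at most $2\exp(6)\beta/n$. So, with absolute constants,
$$\|q\|=O(\ell^{-1/2}),\qquad\|c\|+\|Aq\|+\|A^\top q\|=O(\ell^{1/2}).$$
Since $B(z+q)=Aq+z-c$ and $B^\top(z+q)=A^\top q-z+c$, this proves (ii).

Next, $(I+B)^\top(z+q)=(I+A^\top)q+c\in H$, and
$$\langle b_i,(I+A^\top)q\rangle=\beta\mu\varrho^{i+1}(\chi_i-\chi_{i+1}).$$
This equals $-\langle b_i,c\rangle$ for $i<n$, and it vanishes for $n\le i\le4n$. Hence
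$$(I+B)^\top(z+q)\in\operatorname{span}\{b_{4n+1},\dots,b_{5n}\}.\tag{B.1}$$

It remains to choose the basis. Take $b_1,\dots,b_n$ arbitrarily, which fixes $c$. When $v_i$ is produced, choose $b_{n+2i-1}$ so that the projection of $v_i$ onto $H$ lies in $\operatorname{span}\{b_1,\dots,b_{n+2i-1}\}$. Then choose $b_{n+2i}$ arbitrarily. This fixes $Bv_i$, regardless of later choices. At the end, complete the basis. All the projections lie in $\operatorname{span}\{b_1,\dots,b_{3n+1}\}$, so (B.1) gives (iii). ∎

*Proof of Theorem 4.1(b) and (c).* Fix a ZoH controller. Let $P$ be the supremum of $\|e\|_\infty$ over all admissible pairs. For (b), it suffices to show $P\gtrsim N^r$, and we may assume $P<\infty$. For an integer horizon $K$ we have
$$e(K)=\int_0^KW(t)\big(w(t)+G(t)u(t)\big)\,dt,\qquad W(t)=\frac{(K-t)^{r-1}}{(r-1)!}.\tag{B.2}$$

**Step 1.** We show $P\gtrsim(1+\bar\omega^2)^r$. The mechanism is a deterministic version of control-dependent noise, cf. Athans et al. (1977).

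Comparing two opposite constant disturbances on $[0,1]$ gives $P\ge1/r!$. Put $\omega'=\min\{\omega,\kappa-1\}$ and $\gamma=2^{-r-2}\omega'$. Since $\bar\omega\le\omega'+1$, we may assume $\gamma\ge1$. Let
$$K=\lfloor\gamma^2\rfloor,\qquad W_k=\int_k^{k+1}W,\qquad\xi_k=\int_0^kWe^{(r)}.$$
Because $m\ge2$, for each $u_k$ there is a skew-symmetric $J_k$ with $\|J_k\|\le1$ and $\|J_ku_k\|=\|u_k\|$. On $[k,k+1)$ take
$$G(t)=I\pm\omega'\min\{t-k,k+1-t\}J_k,$$
and let $w=w_k$ be a unit vector with $\langle w_k,\xi_k\rangle=\|\xi_k\|$. These choices are admissible.

On the first half of the interval, $W\ge2^{1-r}W_k$. With $\xi'=\xi_k+W_kw_k$ and $U=W_ku_k$, we therefore have $\xi_{k+1}=\xi'+U\pm\gamma_kJ_kU$ for some $\gamma_k\ge\gamma$. For one of the two signs, the parallelogram law and the Cauchy–Schwarz inequality give
$$\|\xi_{k+1}\|^2\ge\|\xi'+U\|^2+\gamma^2\|U\|^2\ge\frac{(\|\xi_k\|+W_k)^2}{1+\gamma^{-2}}.$$
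Hence $\|e(K)\|\ge(1+\gamma^{-2})^{-K/2}K^r/r!\gtrsim\gamma^{2r}$.

**Step 2.** We show $P\gtrsim\min\{\kappa,m+m\omega\}^r$.

Fix integers $n\ge2$ and $\ell\ge1$ with $13n\le m$, and let $K=n\ell-1$. Take $w\equiv z_0$, a unit vector. The gain will interpolate linearly between nodes $G(k)=G_k$, $0\le k\le K$, and be constant afterwards.

For such a gain, $u_k$ depends on the nodes only through the products $G_iu_i$ and $G_{i+1}u_i$ with $i<k$. By (B.2),
$$e(K)=\frac{K^r}{r!}z_0+\sum_{k=0}^KG_kU_k,$$
where $U_k$ is a linear combination of $u_{k-1}$ and $u_k$ with fixed coefficients, and $u_{-1}=0$.

Divide the nodes into $\ell$ *phases*. Phase $j$, for $0\le j<\ell$, consists of the indices $k=jn+i$ with $0\le i<n$. Its nodes act only on vectors in
$$\mathcal U_j=\operatorname{span}\{u_{jn-1},\dots,u_{jn+n-1}\}.$$

*Step 2.a: construction.* We first run the closed loop with provisional nodes
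$$\hat G_{jn+i}=I+B_j+(1-i/n)\tilde B_{j-1},\qquad\tilde B_{-1}=0,$$
which are defined phase by phase. When phase $j$ begins, the unit vector $z_j$, the input $u_{jn-1}$ and
$$\xi_j=\frac{K^r}{r!}z_0+\sum_{k<jn}\hat G_kU_k$$
are already determined.

Choose a subspace $H_j$ of dimension $5n$. For $j=0$ take it orthogonal to $z_0$. For $j\ge1$ take it orthogonal to $z_{j-1}$, $H_{j-1}$, $\mathcal U_{j-1}$ and $\xi_j$. These are at most $6n+3\le m-5n$ linear conditions.

The $n+1$ inputs spanning $\mathcal U_j$ are produced by a rule as in Lemma B.1, because $B_j$ is the only undetermined matrix in phase $j$. Apply the lemma with $z_j$ and $H_j$ to obtain $A_j$, $B_j$ and $q_j$. Then put
$$z_{j+1}=\frac{z_j+q_j}{\|z_j+q_j\|},\qquad\Pi_{j+1}=I-z_{j+1}z_{j+1}^\top,\qquad\tilde B_j=\Pi_{j+1}B_j\Pi_{j+1}.$$
Since $z_{j+1}\in\mathbb Rz_j+H_j$, the next subspace $H_{j+1}$ is orthogonal to $z_{j+1}$, as the lemma requires.

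Once all phases are constructed, define the actual nodes by
$$G_{jn+i}=\hat G_{jn+i}+(i/n)A_{j+1},\qquad A_\ell=0.$$
The matrix $A_{j+1}$ vanishes on $\mathcal U_j$. So this change leaves the error and all inputs on $[0,K]$ unaltered. The large matrix needed in the next phase is thus built up gradually, without the controller seeing it.

*Step 2.b: admissibility.* Each $G_k-I$ is a nonnegative combination of monotone matrices. Lemma B.1 gives
$$\begin{gathered}\|\tilde B_j\|\le\|B_j\|\le2n\ell+C_0\sqrt\ell,\\ \|B_j-\tilde B_j\|\le\|B_jz_{j+1}\|+\|B_j^\top z_{j+1}\|\le C_0\sqrt\ell.\end{gathered}$$
Within phase $j$, consecutive nodes differ by $(A_{j+1}-\tilde B_{j-1})/n$. At the passage to phase $j+1$ they differ by
$$(A_{j+1}-\tilde B_{j-1})/n+(\tilde B_j-B_j)+(B_{j+1}-A_{j+1}).$$
Consequently there is an absolute constant $C_1\ge1$ with
$$1+\|B_j\|\le C_1n\ell,\qquad\|G_k\|\le C_1n\ell,\qquad\|G_{k+1}-G_k\|\le C_1\ell.$$
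For $\ell=1$ the gain is constant. So the pair is admissible if $C_1n\ell\le\kappa$ and, in addition, either $\ell=1$ or $C_1\ell\le\omega$.

*Step 2.c: the error.* Let $k$ belong to phase $j$. By Lemma B.1(iii), $z_j+q_j$ is orthogonal to $(I+B_j)U_k$. It is also orthogonal to the range of $\tilde B_{j-1}$. Indeed, for $j\ge1$ we have $\Pi_j(z_j+q_j)=q_j\in H_j$, and $H_j$ is orthogonal to the range of $B_{j-1}$. Finally, $q_j\perp\xi_j$. Together these facts give
$$\langle z_j+q_j,\xi_{j+1}\rangle=\langle z_j,\xi_j\rangle.$$
Since $\xi_\ell=e(K)$ and $\|z_j+q_j\|^2\le1+C_0/\ell$, we conclude that
$$\|e(K)\|\ge\langle z_\ell,\xi_\ell\rangle\ge(1+C_0/\ell)^{-\ell/2}\frac{K^r}{r!}\gtrsim(n\ell)^r.$$

*Step 2.d: parameters.* If $m<26$ or $\kappa<2C_1$, then $\min\{\kappa,m+m\omega\}\lesssim1+\bar\omega^2$, and Step 1 suffices. Otherwise take
$$n=\Big\lfloor\min\Big\{\frac m{13},\frac\kappa{C_1}\Big\}\Big\rfloor,\qquad\ell=\max\Big\{1,\Big\lfloor\min\Big\{\frac\omega{C_1},\frac\kappa{C_1n}\Big\}\Big\rfloor\Big\}.$$
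The conditions of Step 2.b hold, and $n\ell\gtrsim\min\{\kappa,m+m\omega\}$.

**Step 3.** We account for the term $M$, using constant gains. Put $\bar g=C_1m$. If $\kappa<16\bar g^2$, then $M\lesssim m$, and Steps 1 and 2 already prove (b). So let $\kappa\ge16\bar g^2$. It suffices to show $P\gtrsim(M-m)^r$.

*Step 3.a: small inputs reveal nothing.* Fix a unit vector $z$. If $m\ge11$, let $n=\lfloor(m-1)/5\rfloor$. We will take $\Gamma=I+B$ and $q$ from Lemma B.1, with $\ell=1$. If $m\le10$, let $n=0$, $\Gamma=I$ and $q=0$. In both cases $n+1\ge m/10$ and $\|\Gamma\|\le\bar g$.

Start with $S_0=\{0\}$. Call $u_k$ *new* if its distance from $S_k$ exceeds $1/(4\bar g)$. Put $S_{k+1}=S_k+\mathbb Ru_k$ if $u_k$ is new, and $S_{k+1}=S_k$ otherwise. Let $K\le\infty$ be the index of the $(n+1)$-st new input.

For $k<K$, let $\bar u_k$ be the orthogonal projection of $u_k$ onto $S_{k+1}$. On $[k,k+1)$ choose the disturbance
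$$w_k=z/2-\Gamma(u_k-\bar u_k),\qquad\text{so that}\quad\|w_k\|\le\tfrac34,\quad e^{(r)}=z/2+\Gamma\bar u_k.$$
Before time $K$, the error depends on $\Gamma$ only through its products with the new inputs. For $m\ge11$ we can therefore apply Lemma B.1 to the first $n$ of them. In both cases,
$$\langle z+q,e(k)\rangle=\frac{k^r}{2\,r!}\qquad\text{for all integers }0\le k\le K.$$
Hence $K$ is finite. Using also $P\gtrsim1$, we get $(K+1)^r\lesssim P$.

*Step 3.b: inputs can grow only gradually.* We use a determinant potential familiar from linear bandits, cf. Abbasi-Yadkori et al. (2011).

For a constant admissible gain $\Gamma'$ and any admissible disturbance, each input satisfies
$$\|\Gamma'u_k\|\le\Lambda:=(2r)^rP.$$
To see this, set $w=0$ after time $k$ and take the $r$-th difference of $e$ with step $1/r$ on $[k,k+1]$.

Put
$$Q_k=\kappa^{-2}I+\sum_{i<k}u_iu_i^\top,\qquad\vartheta_k=\langle u_k,Q_k^{-1}u_k\rangle^{1/2}.$$
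For $k\le K$ with $u_k\ne0$, let $p=Q_k^{-1}u_k/(4\vartheta_k)$. Then $\langle p,Q_kp\rangle=1/16$. So $\|p\|\le\kappa/4$, and $|\langle p,u_i\rangle|\le1/4$ for $i<k$.

The gain $\Gamma'=\Gamma+pp^\top/\|p\|$ and the disturbances $w_i-\langle p,u_i\rangle p/\|p\|$, $i<k$, are therefore admissible. They produce the same error on $[0,k]$, and hence the same input $u_k$. It follows that
$$\vartheta_k/4=\|(\Gamma'-\Gamma)u_k\|\le2\Lambda.$$
Since $\det Q_{k+1}=(1+\vartheta_k^2)\det Q_k$, we obtain
$$\det(\kappa^2Q_{K+1})\le(1+64\Lambda^2)^{K+1}.$$
Let $V$ have the $n+1$ new inputs as its columns. Gram–Schmidt orthogonalisation gives $\det(V^\top V)\ge(4\bar g)^{-2(n+1)}$. Thus
$$\det(\kappa^2Q_{K+1})\ge\det(I+\kappa^2V^\top V)\ge\Big(\frac\kappa{4\bar g}\Big)^{2(n+1)}\ge\kappa^{m/10}.$$
If $P\ge M^r$, there is nothing to prove. Otherwise (A.1) gives $\ln(1+64\Lambda^2)\lesssim\ln(m+\ln\kappa)$. The two determinant bounds then yield $K+1\gtrsim M-m$. With Step 3.a, this completes the proof of (b).

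**Step 4.** We prove (c). Shift time so that the loop starts at $-k_0$, for an integer $k_0\ge\max\{t^*,m\}$. Take $w=0$ at negative times. The constructions of Step 1 apply with $G=I$ at negative times, since their estimates hold for any value of $\xi_0$.

For Step 2, put $\kappa'=\min\{\kappa,m\omega/3\}$ and note that $N_1\le1+\bar\omega^2+3\kappa'$. If $m<26$ or $\kappa'<2C_1$, Step 1 suffices. Otherwise choose $n$ and $\ell$ as in Step 2.d, with $\kappa'$ in place of $\kappa$. Then $\kappa'\lesssim n\ell\le\kappa'/C_1$.

Use the provisional nodes $\hat G_k=I$ for $k<0$. They determine all inputs with negative index, and they add the vector $\xi^-=\sum_{k<0}U_k$ to $\xi_0$. Let $l=\lfloor m/2\rfloor$. Choose $z_0$ and $H_0\perp z_0$ orthogonal to $\xi^-$ and to $u_{-l},\dots,u_{-1}$. This is possible because $m-l-1\ge5n+1$.

For $-l\le k<0$, take the actual nodes $G_k=I+(1+k/l)B_0$. The matrix $B_0$ constructed in Lemma B.1 vanishes on $(\mathbb Rz_0+H_0)^\perp$, so this does not alter the error. The slope is at most $C_1n\ell/l\le\omega$. Moreover, $H_0\perp\xi_0$ and $\langle z_0,\xi_0\rangle=K^r/r!$, as before. Steps 2.a–2.c therefore give $\|e(K)\|\gtrsim(\kappa')^r$, which proves (c). ∎
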